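\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}

\title{Thomas' Positive Circuits Conjecture\\ for Non-Isolated Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A circuit of a differential system is a closed chain of nonzero Jacobian entries, and its sign is the sign of their product. Thomas' conjecture says that multistationarity requires a positive circuit. We prove a form of it in which the steady states need not be nondegenerate, isolated or bounded. In any dimension, if there is no positive circuit and the nullclines do not meet in excess dimension away from the steady states, then any two steady states are joined by a monotone arc of steady states. In the plane this property characterizes the possible sets of steady states. We also describe the global dynamics of every planar system that has no positive circuit and has an isolated steady state.
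\end{abstract}

\section{Introduction}
Following Delbrück, one may regard the types of a cell as the steady states of a single regulatory network. Thomas \cite{Th} conjectured that a network can have several steady states only if it contains a positive circuit. For differential systems this was proved first when the Jacobian has constant signs (\cite{Go,PMO,Sn}). Soulé \cite{So} then proved it in general for two \emph{nondegenerate} zeros. Katz \cite[Theorem 1]{Ka} considered degenerate zeros of a planar field $(f,g)$ without positive circuits. His theorem states that an isolated zero is unique, provided that either $f$ and $g$, or $f_y$, do not change sign. He also studied the local stability of zeros at which the Jacobian is not the zero matrix.

More follows from the literature on optimization. Soulé's proof shows that a field without positive circuits is a limit of injective maps. Gowda and Sznajder \cite{GS} proved that the zero set of such a limit is connected if it has a nonempty compact relatively open subset. Hence an isolated zero is unique in every dimension, and we do not claim this as new. That argument needs a compact piece of the zero set. Without one, the zero set can be disconnected.

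This paper treats arbitrary zeros. We call the nullclines \emph{thin} if, roughly, any $k<n$ of them meet in codimension at least $k$ away from the zero set. In the plane it is enough that neither $f$ nor $g$ vanishes on an open set. For systems without positive circuits we prove the following.
\begin{enumerate}
\item In any dimension, if the nullclines are thin then any two zeros are joined by an arc of zeros that is monotone in every coordinate. For connectedness alone, thinness is needed only near one component of the zero set and outside a compact set. This contains the uniqueness results above (Theorem \ref{main}).
\item In the plane there is no further restriction: every closed set with this arc property is the zero set of a smooth system with thin nullclines (Theorem \ref{planar}).
\item In the plane an isolated zero, however degenerate, is stable. It is a global attractor, a global center, or a center whose outermost periodic orbit attracts its whole exterior. The same alternative holds for any compact component of the zero set (Theorem \ref{dyn}).
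\end{enumerate}

The last result uses only that the Jacobian has nonpositive trace and nonnegative determinant, so it extends the planar Markus--Yamabe theorem (\cite{Fe,Gl,Gu}). The closest earlier results assume a nondegenerate zero. Pires and Rabanal \cite{PR} obtain a global attractor when the Jacobian is Hurwitz almost everywhere and the zero is hyperbolic, and a global center when the eigenvalues are imaginary almost everywhere and the zero is nondegenerate. Sabatini \cite{Sa} obtains the alternative between center and attractor when the trace is nonpositive and the determinant is everywhere positive.

\section{What is a Positive Circuit?}
Let $\Omega\subset\R^n$ be a product of open intervals, and let $F=(f_1,\dots,f_n):\Omega\to\R^n$ be differentiable. The system
\begin{equation}\label{sys}
\frac{dx}{dt}=F(x)
\end{equation}
has the Jacobian matrix $J(x)$ with entries $a_{ij}=\partial f_i/\partial x_j$. A \emph{circuit} at $x$ is a cyclic sequence of distinct indices $i_1,\dots,i_l$, $l\ge1$, for which
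\begin{equation}\label{prod}
a_{i_1i_2}a_{i_2i_3}\cdots a_{i_li_1}\ne0 .
\end{equation}
It is \emph{positive} if this product is positive. We say that $F$ has no positive circuits if there is none at any point of $\Omega$. The signs of the individual entries may vary from point to point.

Suppose this is the case, and expand a principal minor of $-J$ as a sum over permutations. Each cycle of a permutation contributes, as a factor, the negative of the product in \eqref{prod}. Hence, as observed in \cite{So},
\begin{equation}\label{minors}
\text{all principal minors of } -J(x) \text{ are nonnegative, for all } x\in\Omega .
\end{equation}
If $D$ is a diagonal matrix with positive diagonal, expansion in the entries of $D$ shows that all principal minors of $D-J(x)$ are positive. We shall use the theorem of Gale and Nikaido \cite[Theorem 4]{GN}: a differentiable map on a product of intervals is injective if all principal minors of its Jacobian are everywhere positive.

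\section{Problem Description}
Let $Z=F^{-1}(0)$. We ask what $Z$ can be when $F$ has no positive circuits. A path is \emph{monotone} if each of its coordinates is nondecreasing or nonincreasing. Following \cite{BSS}, a set is \emph{monovex} if any two of its points are joined by a monotone path inside it.

For $I\subset\{1,\dots,n\}$ put
\begin{equation}
N_I=\{x\in\Omega:\ f_i(x)\ne0 \text{ for } i\in I,\quad f_j(x)=0\text{ for } j\notin I\}.
\end{equation}
This set is cut out by $n-|I|$ equations, so its expected dimension is $|I|$. The nullclines are \emph{thin} in an open set $V\subset\Omega$ if, for every nonempty proper subset $I$ and every $j\notin I$, the projection of $N_I\cap V$ to the coordinates in $I\cup\{j\}$ has empty interior. When $V=\Omega$ we simply call them thin. It is sufficient that each of these sets $N_I\cap V$ have Hausdorff dimension less than $|I|+1$. Nothing is assumed about $N_\emptyset=Z$.

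For $\Omega=\R^2$ we write $F=(f,g)$. The absence of positive circuits then means
\begin{equation}\label{signs}
f_x\le0,\qquad g_y\le0,\qquad f_yg_x\le0 .
\end{equation}
Thinness means that the sets $\{f=0\}\setminus Z$ and $\{g=0\}\setminus Z$ have empty interior.

\section{Preliminary Study}
In this section $F$ has no positive circuits. The first two lemmas are known in the theory of variational inequalities (\cite{MR} and \cite{GS,RG} respectively). We include their proofs.

\begin{lemma}\label{P0}
For distinct $x,y\in\Omega$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\le0$.
\end{lemma}

\begin{proof}
Let $L=\{i:x_i\ne y_i\}$. If the claim fails, then $d_i=(f_i(x)-f_i(y))/(x_i-y_i)>0$ for all $i\in L$. Freeze the coordinates outside $L$. The map $(d_iz_i-f_i(z))_{i\in L}$ of the remaining coordinates is injective, by \eqref{minors} and the Gale--Nikaido theorem. But it takes the same value at $x$ and at $y$.
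\end{proof}

A \emph{box} is a set $B=\prod[a_i,b_i]\subset\Omega$ with $a_i\le b_i$. We identify it with $(a,b)\in\R^{2n}$. Define
\begin{equation}
S(B)=\{x\in B:\ \text{for all } i,\ \ f_i(x)>0\Rightarrow x_i=b_i,\ \ f_i(x)<0\Rightarrow x_i=a_i\}.
\end{equation}
These are the steady states of \eqref{sys} when the faces of $B$ act as walls. Clearly
\begin{equation}\label{walls}
Z\cap B\subset S(B),\qquad S(B)\setminus Z\subset\partial B .
\end{equation}

\begin{lemma}\label{VI}
For every box $B$ the set $S(B)$ is compact and connected.
\end{lemma}

\begin{proof}
Let $\pi:\R^n\to B$ be the nearest point projection. For $\epsilon\ge0$ put
\[
G_\epsilon(y)=y-\pi(y)-F(\pi(y))+\epsilon\pi(y).
\]
The map $G_0$ is Robinson's normal map. A point $x\in B$ lies in $S(B)$ exactly when $\pi(x+F(x))=x$, so $S(B)=\pi(G_0^{-1}(0))$. Since $G_\epsilon(y)-y$ is bounded, $G_\epsilon$ is proper, and it is onto by Brouwer's theorem. In particular $G_0^{-1}(0)$ is compact.

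Let $\epsilon>0$ and $y\neq y'$, and put $x=\pi(y)$, $x'=\pi(y')$. If $x=x'$, then $G_\epsilon(y)-G_\epsilon(y')=y-y'\ne0$. Otherwise Lemma \ref{P0} gives an index with, say, $x_i>x_i'$ and $f_i(x)\le f_i(x')$. Then $y_i-x_i\ge 0\ge y_i'-x_i'$, so the $i$-th coordinate of $G_\epsilon(y)-G_\epsilon(y')$ is positive. Thus $G_\epsilon$ is injective, and hence a homeomorphism of $\R^n$.

Let $R=\max_B|x|$. The set $E_\epsilon=\{|G_\epsilon|\le\epsilon R\}$ is connected, and
\[
G_0^{-1}(0)\subset E_\epsilon\subset\{|G_0|\le2\epsilon R\}.
\]
As $G_0$ is proper, every neighborhood of $G_0^{-1}(0)$ contains $E_\epsilon$ for small $\epsilon$. So $G_0^{-1}(0)$ cannot be covered by two disjoint open sets that both meet it. It is therefore connected, and so is $S(B)$.
\end{proof}

The main step is to show that walls in general position create no new steady states. We use the boundary bumping theorem \cite[Theorem 5.4]{Na} in this form: if $S$ is compact and connected, $O$ is open, $p\in S\cap O$ and $S\not\subset O$, then some connected subset of $S\cap\overline O$ contains $p$ and meets $\partial O$.

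\begin{lemma}\label{generic}
Let the nullclines be thin in $V$. There is a dense family $\mathcal B$ of boxes such that $S(B)\cap V\subset Z$ for every $B\in\mathcal B$ that meets $Z$.
\end{lemma}

\begin{proof}
Let $I$ be nonempty and $j\notin I$, and let $P_{I,j}\subset\R^I\times\R$ be the projection of $N_I\cap V$. The set $N_I\cap V$ is locally closed, so $P_{I,j}$ is a countable union of compact sets. Having empty interior, it is meagre. By the Kuratowski--Ulam theorem, the slice
\[
P_{I,j}(c)=\{t\in\R:(c,t)\in P_{I,j}\}
\]
is meagre for all $c$ outside a meagre subset of $\R^I$.

Let $\mathcal B$ consist of the boxes for which $P_{I,j}(c)$ is meagre for all such $I,j$ and all $c\in\prod_{i\in I}\{a_i,b_i\}$. Each of the finitely many choices of $c$ is a coordinate projection of $(a,b)$. Hence the excluded boxes form a meagre set, and $\mathcal B$ is dense.

Fix $B\in\mathcal B$ and put $T=(S(B)\cap V)\setminus Z$. A point $x\in T$ lies in $N_I$ for some $I\ne\emptyset$, and $c=(x_i)_{i\in I}$ belongs to $\prod_{i\in I}\{a_i,b_i\}$. For each $j$ we have $x_j\in\{a_j,b_j\}$ if $j\in I$, and $x_j\in P_{I,j}(c)$ if $j\notin I$. So the projection of $T$ to each axis is meagre, and contains no interval. Consequently a connected subset of $T$ has at most one point.

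Suppose that $B$ meets $Z$ and that $x\in T$. Take an open ball $O$ about $x$ with $\overline O\subset V\setminus Z$. Since $S(B)$ contains a zero, it is not contained in $O$. Lemma \ref{VI} and boundary bumping give a connected subset of $T$ that joins $x$ to $\partial O$. This is a contradiction, so $T$ is empty.
\end{proof}

\begin{lemma}\label{local}
Let $C$ be a connected component of $Z$, let $U\subset\Omega$ be an open neighborhood of $C$, and let $K\subset\Omega$ be compact. Suppose that the nullclines are thin in $V=U\setminus K$, and let $\mathcal B$ be as in Lemma \ref{generic}. If $B\in\mathcal B$ meets $C$ and contains $K$ in its interior, then $Z\cap B$ is connected.
\end{lemma}

\begin{proof}
Write $S=S(B)$. By \eqref{walls} we have $S\cap K\subset Z$, so Lemma \ref{generic} gives $S\cap U\subset Z$. The set $C\cap B$ is compact. Choose $p\in C\cap B$ and an open set $O$ with $C\cap B\subset O$ and $\overline O\subset U$.

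Suppose that $S\not\subset O$. Then some connected subset of $S\cap\overline O$ contains $p$ and meets $\partial O$. This subset consists of zeros, so it lies in $C\cap B\subset O$, which is absurd. Hence $S\subset O\subset U$. It follows that $S=Z\cap B$, and Lemma \ref{VI} applies.
\end{proof}

The next lemma is Menger's midpoint construction.

\begin{lemma}\label{menger}
If $Z\cap B$ is connected for every box $B$ that meets $Z$, then $Z$ is monovex.
\end{lemma}

\begin{proof}
Let $p,q\in Z$. The smallest box containing them contains a connected set of zeros through both. It therefore contains a zero $m$ with $\|m-p\|_1=\|q-m\|_1=\frac12\|q-p\|_1$. Put $\gamma(0)=p$, $\gamma(\frac12)=m$, $\gamma(1)=q$, and repeat the construction on each half. This defines $\gamma$ on the dyadic rationals of $[0,1]$. Each coordinate of $\gamma$ is monotone, and $\|\gamma(s)-\gamma(t)\|_1=|s-t|\,\|q-p\|_1$. The continuous extension of $\gamma$ is a monotone path of zeros.
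\end{proof}

\begin{theorem}\label{main}
Let $F:\Omega\to\R^n$ be differentiable and have no positive circuits. Let $C$ be a connected component of $Z$, and let $U\subset\Omega$ be an open neighborhood of $C$.
\begin{enumerate}
\item If the nullclines are thin in $U\setminus K$ for some compact $K\subset\Omega$, then $Z=C$.
\item If the nullclines are thin in $U$, then any two zeros of $F$ are joined by a monotone path of zeros, and $Z$ is contractible.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $p\in C$ and $q\in Z$. Choose $B\in\mathcal B$ whose interior contains $K\cup\{p,q\}$. By Lemma \ref{local} the set $Z\cap B$ is connected, so $q\in C$.

2. Take $K=\emptyset$. By part 1, $Z=C$. A box $B$ that meets $Z$ is the intersection of a decreasing sequence of boxes $B_k\in\mathcal B$. The sets $Z\cap B_k$ are compact, and they are connected by Lemma \ref{local}. Hence their intersection $Z\cap B$ is connected, and $Z$ is monovex by Lemma \ref{menger}. An increasing change of each coordinate takes $\Omega$ onto $\R^n$ and $Z$ onto a closed monovex set. Every nonempty closed monovex subset of $\R^n$ is contractible \cite{BSS}.
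\end{proof}

If $C$ is compact, take $U$ with compact closure in $\Omega$ and $K=\overline U$. The hypothesis of part 1 is then vacuous, and we recover the uniqueness of an isolated zero. Taking $U=\Omega$ in part 2 gives Thomas' rule with no condition on the zeros themselves.

\begin{corollary}
If a system with thin nullclines has two steady states that are not joined by a monotone path of steady states, then it has a positive circuit at some point.
\end{corollary}

\begin{remark}
For no set $I$ can the condition on $N_I$ be omitted, even for polynomial fields. After renumbering let $I=\{1,\dots,m\}$, where $1\le m<n$. Put $q=\sum_{j\ge m+2}x_j^2$ and
\[
f_i=x_{m+1}^2-1-qx_i\ \ (i\le m),\qquad f_{m+1}=-qx_{m+1},\qquad f_j=-x_j\ \ (j\ge m+2).
\]
The Jacobian is triangular with nonpositive diagonal, so there are no positive circuits. It is invertible where $q\ne0$, and $\{q=0\}\subset N_I\cup Z$. Hence for every nonempty $I'\ne I$ the set $N_{I'}$ is empty or a manifold of dimension $|I'|$. Nevertheless $Z=\{q=0,\ x_{m+1}=\pm1\}$ is disconnected.
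\end{remark}

\section{Planar Zero Sets}
We now prove a converse in the plane. Let $M\subset\R^2$ be nonempty, closed and monovex. Put $\theta(t)=e^{-1/t}$ for $t>0$ and $\theta(t)=0$ for $t\le0$. This function is smooth and nondecreasing, and it is bounded together with each of its derivatives.

\begin{lemma}\label{hk}
There are $C^\infty$ functions $h,k$ on $\R^2$ such that $M=\{h=k=0\}$ and
\begin{equation}\label{hksigns}
h_x\ge0,\qquad h_y\ge0,\qquad k_x\ge0,\qquad k_y\le0 .
\end{equation}
\end{lemma}

\begin{proof}
For $\sigma\in\{+1,-1\}^2$ let $Q_\sigma(z)=\{w:\sigma_i(w_i-z_i)\ge0,\ i=1,2\}$. Let $U_\sigma$ be the interior of $\{z:Q_\sigma(z)\cap M=\emptyset\}$. These four sets are disjoint from $M$.

We claim that they cover its complement. After a translation, consider $0\notin M$, and choose $\delta>0$ so that $[-\delta,\delta]^2$ misses $M$. Suppose that $M$ meets all four quadrants $Q_\sigma(-\delta\sigma)$. A monotone path in $M$ between points of the two upper quadrants contains a point with $|x|\le\delta$ and $y\ge-\delta$. The two lower quadrants give a point of $M$ with $|x|\le\delta$ and $y\le\delta$. A monotone path between these two points meets $[-\delta,\delta]^2$, a contradiction. So some $Q_\sigma(-\delta\sigma)$ misses $M$, and then $0\in U_\sigma$.

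If $U_\sigma$ is empty put $h_\sigma=0$. Otherwise choose a dense sequence $(x_l,y_l)$ in $U_\sigma$ and put
\[
h_\sigma(x,y)=\sum_{l\ge1}2^{-l}\,\theta(\sigma_1(x-x_l))\,\theta(\sigma_2(y-y_l)).
\]
This function is smooth and nonnegative, and it is positive exactly on $U_\sigma$. The functions $h=h_{++}-h_{--}$ and $k=h_{+-}-h_{-+}$ satisfy \eqref{hksigns} and vanish on $M$.

Suppose that $h(z)=k(z)=0$ with $z\notin M$. Then $z\in U_\sigma\cap U_{-\sigma}$ for some $\sigma$. By symmetry assume $z\in U_{++}\cap U_{--}$. For all $z'$ near $z$, the connected set $M$ misses $Q_{++}(z')\cup Q_{--}(z')$, so it lies in one of the two remaining open quadrants at $z'$. Any one point of $M$ determines which, so the choice is the same for all $z'$ near $z$. Thus $z$ lies in exactly one of $U_{+-}$ and $U_{-+}$. This gives $k(z)\ne0$, a contradiction.
\end{proof}

\begin{lemma}\label{realize}
$M$ is the zero set of a $C^\infty$ field that satisfies \eqref{signs} and has thin nullclines.
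\end{lemma}

\begin{proof}
Define
\[
\mu(t)=\int_0^te^{-1/s^2}\theta\Big(\sin\frac1{|s|}\Big)ds,\qquad
\nu(t)=\int_0^te^{-1/s^2}\theta\Big(-\sin\frac1{|s|}\Big)ds .
\]
Both functions are smooth and nondecreasing, both have the sign of $t$, and $\mu'\nu'\equiv0$. For $\lambda>0$ and $h,k$ as in Lemma \ref{hk}, put
\begin{equation}
f=-\mu(h)-\lambda\mu(k),\qquad g=-\nu(h)+\lambda\nu(k).
\end{equation}
By \eqref{hksigns} we have $f_x\le0$ and $g_y\le0$. Since $\mu'\nu'\equiv0$,
\[
f_yg_x=-\lambda\mu'(h)\nu'(k)\,h_yk_x+\lambda\mu'(k)\nu'(h)\,k_yh_x\le0 .
\]
The equation $f=0$ forces $\operatorname{sgn}h=-\operatorname{sgn}k$, and $g=0$ forces $\operatorname{sgn}h=\operatorname{sgn}k$. Hence $Z=\{h=k=0\}=M$.

If $f$ vanishes at a point for two values of $\lambda$, then $h=k=0$ there. So the sets $\{f=0\}\setminus M$ for different $\lambda$ are disjoint, and only countably many of them have interior points. The same holds for $g$. Any other $\lambda$ gives thin nullclines.
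\end{proof}

\begin{theorem}\label{planar}
For a set $M\subset\R^2$ the following are equivalent:
\begin{enumerate}
\item $M$ is the zero set of a differentiable field on $\R^2$ with no positive circuits and thin nullclines.
\item $M$ is the zero set of a $C^\infty$ field with these properties.
\item $M$ is closed and monovex.
\end{enumerate}
\end{theorem}

\begin{proof}
The empty set is the zero set of $F=(1,1)$. For nonempty $M$ apply Theorem \ref{main} and Lemma \ref{realize}.
\end{proof}

Thus closed convex sets, graphs of continuous monotone functions and the union of the two axes all occur. Analytic systems are much more rigid.

\begin{corollary}
Let $f,g$ be real analytic on $\R^2$ and satisfy \eqref{signs}, and let neither be identically zero. Then $Z$ is empty, a point, or a line parallel to an axis.
\end{corollary}

\begin{proof}
The nullclines are thin, so $Z$ is monovex. Assume that it has more than one point. Then it has no isolated points. By the local structure of analytic plane curves, near each of its points $Z$ consists of that point and finitely many regular analytic arcs ending there.

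On a suitable piece of such an arc, given by $\varphi=0$ with $\nabla\varphi\ne0$, write $f=\varphi^r\tilde f$ and $g=\varphi^s\tilde g$ with $r,s\ge1$ and $\tilde f\tilde g\ne0$. Both $f_xg_y$ and $f_yg_x$ have the form
\[
\varphi^{r+s-2}\big(rs\,\tilde f\tilde g\,\varphi_x\varphi_y+O(\varphi)\big).
\]
Since $f_xg_y\ge0\ge f_yg_x$, we get $\varphi_x\varphi_y=0$ along the piece. By analyticity the arc lies on a horizontal or vertical line, and the whole line lies in $Z$. So $Z$ is a union of such lines.

If two of them were parallel, the monovex set $Z$ would contain the strip between them, which is impossible. Suppose that two of them cross, and take them as the axes. By \eqref{signs}, $f,g\le0$ in the first quadrant. Near the origin write $f=y^r(A(x)+O(y))$ and $g=y^s(B(x)+O(y))$, where $r,s\ge1$ and $A,B$ are analytic and not identically zero. Since $B(0)=0$, the numbers $A(x)$, $B(x)$ and $B'(x)$ are all negative for small $x>0$. Then $f_yg_x=y^{r+s-1}(rAB'+O(y))$ is positive for such $x$ and small $y>0$, contrary to \eqref{signs}.
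\end{proof}

A line does occur, as in Soulé's example $F=(-xy^2,-y)$.

\section{Periodic Solutions}
For the rest of the paper $F=(f,g)$ is a $C^1$ field on $\R^2$ such that
\begin{equation}\label{weak}
\dv F\le0,\qquad \det J\ge0\qquad\text{everywhere,}
\end{equation}
and $Z$ has a compact component $C$. Condition \eqref{weak} follows from \eqref{signs}. Thinness is no longer assumed. A compact invariant set is \emph{stable} if each of its neighborhoods contains the forward orbits of all points of some smaller neighborhood.

Fix $p\in C$ and put
\begin{equation}
F_\epsilon(z)=F(z)-\epsilon(z-p).
\end{equation}
For $\epsilon>0$ the eigenvalues of the Jacobian of $F_\epsilon$ have negative real parts everywhere. A $C^1$ map of the plane with this property is injective (\cite{Fe,Gl,Gu}). The next lemma uses this in the manner of \cite{GS,PR}.

\begin{lemma}\label{lower}
$Z=C$, and $|F|$ has a positive lower bound outside each neighborhood of $Z$.
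\end{lemma}

\begin{proof}
A compact component of a locally compact Hausdorff space has a basis of compact open neighborhoods. Hence $C$ has arbitrarily small bounded open neighborhoods $V\subset\R^2$ with $Z\cap\partial V=\emptyset$. Let $2\rho=\min_{\partial V}|F|$. For small $\epsilon>0$ we have $|F_\epsilon|>\rho$ on $\partial V$. The open set $F_\epsilon(V)$ contains $0$, and its boundary lies in $F_\epsilon(\partial V)$. So it contains the disc of radius $\rho$ about $0$. By injectivity, $|F_\epsilon|\ge\rho$ outside $V$. Letting $\epsilon\to0$ gives $|F|\ge\rho$ outside $V$.
\end{proof}

We shall use the flux form $\xi=f\,dy-g\,dx$. It satisfies $\xi(F)=0$ and $d\xi=\dv F\,dx\wedge dy$. The first assertion below is Bendixson's argument, as in \cite[Lemma 5]{Ka}.

\begin{lemma}\label{inside}
Let $\Gamma$ be a periodic orbit with interior $D$. Then $\dv F=0$ on $D$. Moreover $Z\subset D$, every orbit in $D\setminus Z$ is periodic, and $Z$ is stable.
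\end{lemma}

\begin{proof}
Green's formula gives $\int_D\dv F=\pm\int_\Gamma\xi=0$, so $\dv F=0$ on $D$ by \eqref{weak}. A periodic orbit surrounds a zero, and $Z$ is connected, so $Z\subset D$.

On $\overline D$ we can write $\xi=dH$ with $H=0$ on $\Gamma$. The function $H$ is a first integral, it is $C^2$ in $D$, and its critical set is $Z$. By Sard's theorem the connected set $H(Z)$ has measure zero, so it is a single value $c$. Since $H$ is not constant, it has a nonzero extreme value, which must be $c$. Say $c=\min H<0$; the other case is symmetric. The maximum is then not attained in $D$, so $c\le H<0$ in $D$ and $\{H=c\}=Z$. For $c<t<0$ the level $\{H=t\}$ is a compact one-dimensional manifold without zeros, hence a union of periodic orbits. The invariant sets $\{H<t\}$ form a basis of neighborhoods of $Z$.
\end{proof}

The following lemma is a version of Olech's flux argument \cite{Ol}.

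\begin{lemma}\label{olech}
Every periodic orbit is stable. If the forward orbit of $z$ is unbounded and has positive distance from $Z$, then all points near $z$ have unbounded forward orbits.
\end{lemma}

\begin{proof}
Let $\gamma:[0,t_+)\to\R^2$ be the maximal forward solution in question. Its distance from $Z$ exceeds $2r$ for some $r>0$. By Lemma \ref{lower}, $|F|\ge\rho>0$ at all points at distance at least $r$ from $Z$. Let $\psi_u$ be the flow of $Y=(-g,f)/|F|^2$. The $C^1$ map $\Psi(t,u)=\psi_u(\gamma(t))$ is defined for $|u|<\rho r$, and
\begin{equation}\label{shadow}
|\Psi(t,u)-\gamma(t)|\le|u|/\rho .
\end{equation}
Since $\xi(Y)=\det(F,Y)=1$, we have $\Delta:=\det(\Psi_t,\Psi_u)=\det D\psi_u>0$.

Put $m(t,u)=\xi(\Psi_t)$, so that $m(t,0)=0$. The variational equation $\partial_u\Psi_t=DY\,\Psi_t$ and the identity $\xi(Y)\equiv1$ give
\[
\partial_um=d\xi(Y,\Psi_t)=-\Delta\,\dv F\ge0 .
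\]
Thus $u\,m(t,u)\ge0$. For $|u_0|<\rho r$, Peano's theorem gives a solution of $\dot u=-m(t,u)$ with $u(0)=u_0$. Along it $|u|$ does not increase, so it extends to all of $[0,t_+)$. The curve $c(t)=\Psi(t,u(t))$ satisfies $\xi(\dot c)=m+\dot u=0$ and $\det(\dot c,Y)=\Delta$. Hence $\dot c=\Delta\,F(c)$, and $c$ runs along the forward orbit of $\Psi(0,u_0)$. By \eqref{shadow}, $|c(t)-\gamma(t)|\le|u_0|/\rho$.

If $\gamma$ is unbounded, so is $c$. If $\gamma$ is periodic, then $\Delta$ has a positive lower bound along $c$. So $c$ covers the whole forward orbit, which therefore stays within $|u_0|/\rho$ of $\gamma$. Both claims follow, because every orbit that passes near $\gamma(0)$ crosses the transversal $u\mapsto\Psi(0,u)$ near $u=0$.
\end{proof}

\section{Fixed Points}
It remains to study $Z$ when there is no periodic orbit. The Jacobian may vanish on $Z$, so we do not use normal forms. We use two standard facts of Poincaré--Bendixson theory (\cite[Chapter VII]{Ha}) about the limit set of a bounded half orbit. If it contains no zero, it is a periodic orbit. If it contains a point $w$ that is neither a zero nor periodic, then both limit sets of $w$ consist of zeros.

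\begin{lemma}\label{entire}
If there is no periodic orbit, then every orbit that is bounded in both time directions is a zero.
\end{lemma}

\begin{proof}
Let $\phi_t$ be the flow, and suppose that $z\notin Z$ has a bounded orbit. Replacing $z$, if necessary, by a point of one of its limit sets, we may assume that both limit sets of $z$ lie in $Z$. The sets
\[
X_1=\{\phi_tz:0\le t\le1\},\qquad X_2=Z\cup\{\phi_tz:t\le0\text{ or }t\ge1\}
\]
are compact and connected, and they meet in exactly two points. By Janiszewski's theorem \cite[\S61]{Ku}, the union of two plane continua with disconnected intersection separates the plane. So the complement of the invariant set $X_1\cup X_2$ has a bounded component $D$.

The set $D$ is open and invariant, and it contains no zero. The map $\phi_1$ is a bijection of $D$ with Jacobian determinant at most $1$, so it preserves area. By Poincaré's recurrence theorem some $w\in D$ belongs to its own $\omega$-limit set. By the second fact above $w$ is periodic, a contradiction.
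\end{proof}

The next proof uses Conley's observation \cite{Co} that isolating neighborhoods persist under perturbation.

\begin{lemma}\label{stable}
If there is no periodic orbit, then $Z$ is stable.
\end{lemma}

\begin{proof}
Let $N$ be a compact neighborhood of $Z$, and let $\phi^\epsilon_t$ be the flow of $F_\epsilon$. By Lemma \ref{entire}, every point of $\partial N$ leaves $N$ under $\phi^0$ in forward or backward time. By compactness and continuous dependence there are $T,\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$, every point of $\partial N$ leaves $N$ under $\phi^\epsilon$ at some time in $[-T,T]$. The points of $Z$ are fixed by $\phi^0$. So, after decreasing $\epsilon_0$, there is a connected open neighborhood $N'$ of $Z$ with $\phi_t^\epsilon(N')\subset N$ for $-T\le t\le0$ and $0\le\epsilon\le\epsilon_0$.

Fix $0<\epsilon\le\epsilon_0$ and let
\[
A=\{z\in N':\ \phi^\epsilon_tz\in N\text{ for all }t\ge0\}.
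\]
This set contains $p$ and is closed in $N'$. If $z\in A$, then $\phi_t^\epsilon z\in N$ for all $t\ge-T$. By the choice of $T$, the forward orbit of $z$ lies in the interior of $N$. The field $F_\epsilon$ has negative divergence, so it has no periodic orbit. Its only zero is the hyperbolic sink $p$. Hence $\phi^\epsilon_tz\to p$. As $p$ is a sink in the interior of $N$, all points near $z$ also belong to $A$. Thus $A$ is open, and $A=N'$.

Letting $\epsilon\to0$ shows that the forward orbits of $F$ starting in $N'$ stay in $N$.
\end{proof}

We can now describe all orbits.

\begin{theorem}\label{dyn}
Let $F$ be a $C^1$ field on $\R^2$ that has no positive circuits or, more generally, satisfies \eqref{weak}. Suppose that $Z$ has a compact component. Then $Z$ is compact, connected and stable, and every forward orbit is bounded. Moreover:
\begin{enumerate}
\item If $\dv F$ does not vanish identically on any neighborhood of $Z$, then every orbit tends to $Z$ as $t\to\infty$.
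\item If $\dv F\equiv0$, then every orbit outside $Z$ is periodic.
\item In the remaining case there is an outermost periodic orbit $\Gamma$. Every orbit inside $\Gamma$ is a zero or is periodic, and $\Gamma$ is the $\omega$-limit set of every point outside $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{lower}, \ref{inside} and \ref{stable}, $Z$ is compact, connected and stable.

Let $W$ be the set of points with bounded forward orbit. By stability, $W$ contains a neighborhood of $Z$ and, by Lemma \ref{olech}, a neighborhood of each periodic orbit. If $z\in W$, then its $\omega$-limit set contains a zero or is a periodic orbit. So the orbit of $z$ enters the interior of $W$, and $W$ is open. If $z\notin W$, then its forward orbit misses $W$, and so has positive distance from $Z$. By Lemma \ref{olech} the complement of $W$ is open too. Hence $W=\R^2$.

All periodic orbits surround $Z$, so they are nested. Let $P$ be the union of their interiors. It is open and invariant, and there are three possibilities.

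(a) $P=\emptyset$. By Lemma \ref{entire} every $\omega$-limit set lies in $Z$. This is the conclusion of 1.

(b) $P=\R^2$. Lemma \ref{inside} gives $\dv F\equiv0$ and the conclusion of 2.

(c) $\emptyset\ne P\ne\R^2$. For $z\notin P$ the $\omega$-limit set of $z$ misses $P\supset Z$. It is therefore a periodic orbit that lies inside no other one. There is only one such orbit $\Gamma$, and $P$ is its interior. Lemma \ref{inside} gives the conclusion of 3, and $\dv F=0$ near $Z$.

It remains to match (a)--(c) with the conditions on the divergence. Put $X=Z$ in case (a) and $X=\overline P$ in case (c). The compact set $X$ is stable and attracts every orbit. If $\dv F$ vanished near $X$, the flow would preserve area on a bounded, open, forward invariant neighborhood of $X$. Poincaré's theorem would then give a recurrent point outside $X$, which is impossible. So (a), (b) and (c) imply the hypotheses of 1, 2 and 3 respectively. These hypotheses exclude one another, and the theorem follows.
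\end{proof}

\begin{corollary}
An isolated zero of a $C^1$ planar system without positive circuits is stable. It is globally asymptotically stable if and only if $f_x+g_y$ takes negative values arbitrarily close to it. Otherwise it is a center.
\end{corollary}

\begin{remark}
All three cases occur with no positive circuits and with zero Jacobian matrix at the fixed point. Take $F=(y^3,-x^3-h(y))$, where $h(y)=y^3$, or $h=0$, or $h$ is smooth, nondecreasing and zero exactly on $[-1,1]$. The compact component is needed. For $F=(y,-y^3)$ the zero set is the $x$-axis, and every other forward orbit is unbounded.
\end{remark}

\end{document}
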